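\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\G}{\Gamma}
\newcommand{\Gs}{\Gamma^\sharp}
\newcommand{\al}{\alpha}
\newcommand{\de}{\delta}
\newcommand{\ga}{\gamma}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title[Gradient pursuits for RIP matrices]{Gradient Pursuits for RIP Matrices. Recovery beyond the $1/\sqrt k$ Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{41A46, 94A12, 65K05}
\keywords{Compressed sensing, gradient pursuit, greedy algorithms, restricted isometry property, steepest descent.}

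\begin{abstract}
Hern\'andez and Vera showed that Gradient Pursuit (GP) and its Stagewise Weak version (SWGP) recover $k$-sparse signals when the restricted isometry constant is of order $1/\sqrt k$. We prove that for GP the condition $\de_{Ck}\le 1/5$ is enough, for all $k$-sparse signals of dynamic range at most $e^k$. The algorithm never discards an index, yet it selects only $O(k)$ indices in its whole infinite run and converges geometrically to the signal. For SWGP and its relaxed variant we replace $1/\sqrt k$ by $1/\sqrt L$, where $L\le k$ is at most logarithmic in the dynamic range. An example shows that both results are of the right order for a bound $O(k)$ on the selected set, and that recovery can fail if the signal is not restricted.
\end{abstract}

\maketitle

\section{Introduction}

In Compressed Sensing one observes $y=\Phi x$, where $\Phi\in\R^{m\times N}$ and $x\in\R^N$ has $k$ nonzero entries, and tries to find $x$ with $m$ as small as possible. The usual hypothesis on $\Phi$ is the following. Here $\norm{\cdot}$ is the Euclidean norm.

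\begin{defi}
The restricted isometry constant $\de_s$ of $\Phi$ is the least $\de\ge0$ for which the Restricted Isometry Property (RIP)
$$(1-\de)\norm u^2\le\norm{\Phi u}^2\le(1+\de)\norm u^2$$
holds for all $u\in\R^N$ with at most $s$ nonzero entries.
\end{defi}

A greedy algorithm looks for $\Gs=\operatorname{supp}x$ among the columns that correlate best with the current residual. Orthogonal Matching Pursuit (OMP) then solves a least squares problem on the selected columns. The Gradient Pursuit (GP) of Blumensath and Davies \cite{BD1} takes a single steepest descent step instead. The Stagewise Weak algorithms \cite{BD2} select every column whose correlation is at least $\al$ times the largest one. We write SWGP, SWMP and SWOMP for the stagewise weak forms of GP, Matching Pursuit and OMP. A selected index outside $\Gs$ will be called \emph{false}.

The main theorem of Hern\'andez and Vera \cite[Theorem 2.3]{HV} says that these three algorithms select no false index if
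\begin{equation}\label{e:HV}
\al>\frac{\sqrt k\,\de_{k+1}}{1-\de_k},
\end{equation}
and convergence to $x$ follows. The same condition appears for weak OMP in \cite{YH}. For OMP, Mo \cite{Mo} found the sharp bound $\de_{k+1}<1/\sqrt{k+1}$. The standard estimates for random matrices give conditions of this size only when $m$ is of order $k^2\ln(N/k)$.

To go further one has to accept some false indices. Zhang \cite{Zh} proved that OMP recovers $x$ in $30k$ iterations if $\de_{31k}<1/3$. See \cite{Fo,CDD2} for weak OMP and \cite{WS} for fewer iterations. These arguments use the orthogonal projection, which ends the algorithm once $\Gs$ has been selected. A gradient pursuit does not end there. It can add false indices at each of infinitely many iterations, and unlike CoSaMP \cite{NT} it never removes one. It could therefore reach a linearly dependent set of columns and converge to a wrong solution. As far as we know, all earlier guarantees of convergence to $x$ for gradient pursuits work by excluding false indices.

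We show that the selected set stays small for all time under a much larger isometry constant. Two quantities describe the signal:
$$R=\frac{\norm x}{\min_{i\in\Gs}|x_i|},\qquad
L=2\int_0^\infty\min\Big\{1,\frac{H(t)}{t^2}\Big\}\frac{dt}t,\quad\text{where } H(t)=\sum_{|x_i|\le t}x_i^2 .$$
We call $R$ the dynamic range. The number $L$ counts the scales occupied by $x$, in the spirit of the profile of a signal in \cite{NT}. It satisfies
\begin{equation}\label{e:L}
1\le L\le\min\{k,\,1+2\ln R\}.
\end{equation}
Indeed, $2\int_0^\infty H(t)t^{-3}dt=k$, the range $t\ge\norm x$ contributes exactly $1$ to $L$, and $H$ vanishes below $\norm x/R$.

Section \ref{S:supp} contains the main result, Theorem \ref{t:main}. With an absolute constant $C$, it shows that GP finds all of $\Gs$, and never holds more than $s$ indices, if
$$\de_s\le\tfrac15,\qquad s\ge C(k+\ln R).$$
For SWGP the same is true if
$$\al\ge5\sqrt L\,\de_s,\qquad s\ge Ck/\al^2 .$$
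Thus, at the price of a larger order, $\sqrt k$ in \eqref{e:HV} becomes $\sqrt L$. This is $O(\sqrt{\ln k})$ for signals of polynomial dynamic range. The main tool is Lemma \ref{l:key}. On a fixed subspace, the ratio of consecutive residual norms of steepest descent is known to be nondecreasing (see \cite{PWZ}, which builds on \cite{Ak}). We prove that on growing subspaces a modified ratio increases by a definite amount whenever new indices enter. RIP bounds this ratio, so only a limited number of indices can enter.

Section \ref{S:rel} treats the relaxed selection rule of \cite{HV}. In Section \ref{S:conv} we obtain the rate $\de^{\,n-O(k)}$ after $n$ iterations, and stability under noise. Section \ref{S:rand} applies the results to random matrices. For instance, $O(k\ln(eN/k))$ measurements suffice for GP to recover all $k$-sparse signals with $R\le e^k$. The example in Section \ref{S:ex} shows that $R$ and $L$ cannot be removed. Our numerical constants are large and have not been optimized. For SWMP we improve only the constant in the threshold (Proposition \ref{p:sharp}).

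\section{Support Identification with False Indices}\label{S:supp}

We allow noise: $y=\Phi x+\eta$ with $\norm\eta\le\ep$ and $|\Gs|=k\ge1$. The vector $u_A$ agrees with $u$ on $A$ and is zero elsewhere, $\Phi_A$ consists of the columns indexed by $A$, and $\Phi^*$ is the transpose.

\subsection{GP and SWGP algorithms}
Start with $x^0=0$, $r^0=y$ and $\G^0=\emptyset$. Iteration $n\ge1$ of a \emph{gradient run} is:
\begin{itemize}
\item compute $g^n=\Phi^*r^{n-1}$ and choose a set $\G^n\supset\G^{n-1}$;
\item put $d^n=g^n_{\G^n}$ and $a_n=\norm{d^n}^2/\norm{\Phi d^n}^2$ (with $a_n=1$ if $d^n=0$);
\item put $x^n=x^{n-1}+a_nd^n$ and $r^n=y-\Phi x^n$.
\end{itemize}
Write $\rho_n=\norm{r^n}^2$. Since $\ip{r^{n-1}}{\Phi d^n}=\norm{d^n}^2$, the step $a_n$ is well defined and minimizes $\rho_n$, and
\begin{equation}\label{e:line}
\ip{r^n}{\Phi d^n}=0,\qquad \ip{r^n}{r^{n-1}}=\rho_n,\qquad \rho_{n-1}-\rho_n=a_n\norm{d^n}^2 .
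\end{equation}

Let $M_n=\norm{g^n}_\infty$ and $0<\al\le1$. The run is \emph{$\al$-weak} if $\G^n=\G^{n-1}\cup I_n$, where $I_n$ is a subset of
$$\mathcal I_n(\al)=\{i:|g^n_i|\ge\al M_n\}$$
that contains an index with $|g_i^n|=M_n$. SWGP is the choice $I_n=\mathcal I_n(\al)$. GP is the choice $\al=1$, $|I_n|=1$, with ties broken arbitrarily. We stop these algorithms at the first $n\ge0$ with $\norm{r^n}\le4\ep/\al$. When $\ep=0$ they usually do not stop.

We shall use the notation
\begin{gather*}
T_n=\G^n\cup\Gs,\qquad B_n=\G^n\setminus\G^{n-1},\qquad F_n=B_n\setminus\Gs,\\
f_n=\norm{g^n_{F_n}}^2/\rho_{n-1},\qquad Q_n=\operatorname{dist}(y,\operatorname{span}\Phi_{\G^n}).
\end{gather*}
So $F_n$ is the set of false indices added at iteration $n$. The sequences $\rho_n$ and $Q_n$ are nonincreasing.

In Lemmas \ref{l:basic}--\ref{l:after} we fix an integer $s$ and a number $\de$ with
\begin{equation}\label{e:hyp}
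\de_s\le\de,\qquad 0<\de\le1/5 .
\end{equation}
We also fix a gradient run of $J\ge1$ iterations which is \emph{regular}, meaning that
$$|T_J|\le s\qquad\text{and}\qquad\norm{r^{J-1}}>4\norm\eta .$$
Initial segments of a regular run are regular.

\subsection{Estimates for one iteration}
Put $\xi_i=(1-\de)|x_i|$ and
$$\Psi(t)=\sum_{i\in\Gs}\max\{0,\,2t\xi_i-\xi_i^2\}.$$
The last inequality in (a) below is a form of Kantorovich's classical bound. Part (c) is a coordinatewise form of the comparison used in \cite{Zh} and \cite[Lemma 2.2]{CDD2}.

\begin{lem}\label{l:basic}
For $1\le n\le J$:
\begin{enumerate}
\item[(a)] $1-\de\le1/a_n\le1+\de$, $\ \rho_{n-1}-\rho_n\ge\frac56\norm{d^n}^2$, and $\rho_n\le\de^2\rho_{n-1}+Q_n^2$.
\item[(b)] $\norm{x-x^{n-1}}\le1.4\norm{r^{n-1}}$ and $f_n\le4\de^2+3\norm\eta^2/\rho_{n-1}$.
\item[(c)] $\frac34\rho_{n-1}\le\norm{g^n_{T_{n-1}}}^2$ and $\frac34\rho_{n-1}\le\norm{g^n_{\G^{n-1}}}^2+\Psi(M_n)$.
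\item[(d)] If the run is $\al$-weak, then $|T_n|\le\big(1+\frac{4}{3\al^2}f_n\big)|T_{n-1}|$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The first two claims follow from RIP and \eqref{e:line}. The operator $I-\Phi_{\G^n}\Phi_{\G^n}^*$ has norm at most $\de$ on $\operatorname{span}\Phi_{\G^n}$ and is the identity on the orthogonal complement. The component of $r^{n-1}$ in that complement has norm $Q_n$. Comparing the optimal step with the step $1$ gives the third claim.

(b) The vector $e=x-x^{n-1}$ is supported in $T_{n-1}$, and $r^{n-1}=\Phi e+\eta$. Hence $\sqrt{0.8}\,\norm e\le1.25\norm{r^{n-1}}$. As $F_n$ is disjoint from $T_{n-1}$, RIP gives $\norm{g^n_{F_n}}\le\de\norm e+\sqrt{1.2}\,\norm\eta$. Square this inequality.

(c) We have $\norm\eta^2=\norm{r^{n-1}-\Phi e}^2\ge\rho_{n-1}-2\ip{g^n}e+(1-\de)\norm e^2$. With $\hat e=(1-\de)e$ this gives
$$\tfrac34\rho_{n-1}\le(1-\de)(\rho_{n-1}-\norm\eta^2)\le\sum_{i\in T_{n-1}}(2g^n_i\hat e_i-\hat e_i^2).$$
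Each term is at most $(g_i^n)^2$. For $i\in\Gs\setminus\G^{n-1}$ we have $|\hat e_i|=\xi_i$, so the term is also at most $2M_n\xi_i-\xi_i^2$.

(d) By the selection rule and (c),
$$\al^2M_n^2|F_n|\le f_n\rho_{n-1}\le\tfrac43f_n|T_{n-1}|M_n^2,$$
and $M_n>0$ by (c).
\end{proof}

\subsection{A monotonicity property}
Without noise, Lemma \ref{l:basic}(b) bounds each $f_n$ by $O(\de^2)$. The next lemma gives a bound of the same order for the \emph{sum} over an arbitrarily long stretch of iterations. It makes no assumption on how the sets $\G^n$ are chosen.

\begin{lem}\label{l:key}
Let $0\le n_0<n_1\le J$ and suppose that $\de\norm{r^{n_1-1}}>Q_{n_0}$. Then
$$\sum_{n_0<n\le n_1}\frac{\norm{g^n_{B_n}}^2}{\rho_{n-1}}\le220\,\de^2
\qquad\text{and}\qquad\norm{r^{n_1}}\le\de^{\,n_1-n_0-1}\norm{r^{n_0}} .$$
\end{lem}

\begin{proof}
Write $y=\Phi x'+\eta'$ with $\operatorname{supp}x'\subset\G^{n_0}$ and $\norm{\eta'}=Q_{n_0}$. For $n_0<n\le n_1$ put
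$$p_n=\frac{Q_{n_0}}{\norm{r^{n-1}}}<\de,\qquad q_n=\frac{\norm{r^n}}{\norm{r^{n-1}}}.$$
By Lemma \ref{l:basic}(a), $q_n^2\le\de^2+p_n^2\le2\de^2\le0.08$. Since $p_n=q_np_{n+1}$ for $n<n_1$,
\begin{equation}\label{e:p}
\sum_{n_0<n<n_1}p_n^2\le0.09\,\de^2 .
\end{equation}
Hence $\prod q_n^2\le\de^{2(n_1-n_0)}\exp(1.09)$, which proves the second claim.

For the first claim, let $w^n=x^n_{B_n}=a_ng^n_{B_n}$. Consider the residual obtained by leaving out these new coordinates:
$$\tilde r^n=r^n+\Phi w^n=r^{n-1}-a_n\Phi g^n_{\G^{n-1}}=y-\Phi x^n_{\G^{n-1}} .$$
Put $V_n=\norm{\tilde r^n}^2/\rho_{n-1}$ and $u_n=\norm{w^n}/\norm{r^{n-1}}$. We show that
\begin{equation}\label{e:mono}
V_{n+1}-V_n\ge\tfrac18u_n^2-15p_n^2\qquad(n_0<n<n_1).
\end{equation}

By \eqref{e:line},
$$\ip{\tilde r^{n+1}}{r^{n-1}}=\rho_n-a_{n+1}\ip{g^{n+1}_{\G^n}}{g^n}=\rho_n-a_{n+1}\ip{r^n}{\Phi d^n}=\rho_n .$$
Thus $z=\tilde r^{n+1}-q_n^2r^{n-1}$ is orthogonal to $r^{n-1}$, and
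\begin{equation}\label{e:V1}
V_{n+1}=q_n^2+v^2,\qquad\text{where }v=\norm z/\norm{r^n}.
\end{equation}
Moreover $z=(1-q_n^2)\eta'+\Phi\zeta$, where $\zeta=(1-q_n^2)x'+q_n^2x^{n-1}-x^{n+1}_{\G^n}$ is supported in $\G^n$. Both $x'$ and $x^{n-1}$ vanish on $B_n$, so $\zeta_{B_n}=-x^{n+1}_{B_n}$. By RIP,
\begin{equation}\label{e:V2}
\sqrt{1-\de}\,\norm{x^{n+1}_{B_n}}\le\norm z+Q_{n_0}=(q_nv+p_n)\norm{r^{n-1}} .
\end{equation}
Next, $x^{n+1}_{B_n}=w^n+a_{n+1}g^{n+1}_{B_n}$, and therefore
\begin{align*}
\norm{\tilde r^n}^2&=\rho_n+2\ip{g^{n+1}}{w^n}+\norm{\Phi w^n}^2\\
&=\rho_n+\frac2{a_{n+1}}\big(\ip{x^{n+1}_{B_n}}{w^n}-\norm{w^n}^2\big)+\norm{\Phi w^n}^2\\
&\le\rho_n+2(1+\de)\norm{x^{n+1}_{B_n}}\,\norm{w^n}-(1-3\de)\norm{w^n}^2 .
\end{align*}
Let $b=(1+\de)/\sqrt{1-\de}$, so that $b^2\le1.8$. Divide the last inequality by $\rho_{n-1}$ and use \eqref{e:V1} and \eqref{e:V2}. We get
\begin{align*}
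V_{n+1}-V_n&\ge v^2+(1-3\de)u_n^2-2bu_n(q_nv+p_n)\\
&\ge(1-3\de-b^2q_n^2)u_n^2-2bu_np_n\\
&\ge\tfrac14u_n^2-2bu_np_n\ \ge\ \tfrac18u_n^2-8b^2p_n^2 .
\end{align*}
This proves \eqref{e:mono}.

It remains to bound the last term. For $n=n_1$,
$$\norm{x'-x^n}\le\frac{\norm{r^n}+Q_{n_0}}{\sqrt{0.8}}\le2.7\,\de\norm{r^{n-1}} .$$
Since $w^n=-(x'-x^n)_{B_n}$ and $\tilde r^n=\Phi(x'-x^n)_{\G^{n-1}}+\eta'$, we obtain $u_{n_1}\le2.7\de$ and $V_{n_1}\le16\de^2$. Summing \eqref{e:mono} and using \eqref{e:p} gives
$$\sum_{n_0<n\le n_1}u_n^2\le8(16+1.35)\de^2+(2.7\de)^2\le147\de^2 .$$
Finally $\norm{g^n_{B_n}}\le1.2\norm{w^n}$, and $1.44\cdot147<220$.
\end{proof}

\subsection{Fast and slow iterations}
Call iteration $n$ \emph{fast} if $\norm{d^n}^2\ge\rho_{n-1}/2$, and \emph{slow} otherwise. By Lemma \ref{l:basic}(a), a fast iteration satisfies $\norm{r^n}\le0.8\norm{r^{n-1}}$.

\begin{lem}\label{l:fast}
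Let $J_0$ be the number of slow iterations. There is an absolute constant $C_1$ such that
$$\sum_{n\text{ fast}}f_n\le C_1\de^2L+\frac{12\norm\eta^2}{\rho_{J-1}}
\qquad\text{and}\qquad\norm{r^J}\le\de^{\,J-J_0-136L}\norm y .$$
\end{lem}

\begin{proof}
We may assume that some iteration is fast. We cover the fast iterations by disjoint intervals $[m_l,m_l']$, $l=1,\dots,P$. Put $m_0'=0$ and let $m_l$ be the first fast iteration after $m'_{l-1}$. Let $m_l'$ be the first $n\in[m_l,J]$ with $\de\norm{r^{n-1}}\le Q_{m_l-1}$, or $J$ if there is none. We claim that
\begin{equation}\label{e:P}
P\le68L .
\end{equation}

Put $t_l=\norm{r^{m_l-1}}$ and $\tau_l=1.4t_l$, and let $l<P$. As $m_l$ is fast, $t_{l+1}\le0.8t_l$. By the choice of $m_l'$ and Lemma \ref{l:basic}(a),
$$t_{l+1}\le\norm{r^{m_l'}}\le\sqrt2\,Q_{m_l-1}.$$
By Lemma \ref{l:basic}(b), every entry of $x$ outside $\G^{m_l-1}$ has modulus at most $\tau_l$. Hence $Q_{m_l-1}\le\sqrt{1.2H(\tau_l)}+\norm\eta$. Since $\norm\eta<t_{l+1}/4$, these inequalities give
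$$H(\tau_l)\ge\tau_{l+1}^2/12 .$$
If some $|x_i|$ lies in $(\tau_{l+1},\tau_l]$, let $\sigma_l$ be that number. Otherwise let $\sigma_l=\tau_{l+1}$, so that $H(\sigma_l)=H(\tau_l)$. In both cases $H(\sigma_l)\ge\sigma_l^2/12$. The interval $[\sigma_l,1.25\sigma_l)$ therefore contributes at least $(1-0.64)/12=0.03$ to $L$. The intervals with $l$ of a given parity are disjoint, because $1.25\sigma_{l+2}\le\tau_{l+1}\le\sigma_l$. So $0.03(P-1)\le2L$, and \eqref{e:P} follows from $L\ge1$.

If $m_l'>m_l$, apply Lemma \ref{l:key} with $n_0=m_l-1$ and $n_1=m_l'-1$. To iteration $m_l'$ apply Lemma \ref{l:basic}(b). This gives
$$\sum_{n=m_l}^{m_l'}f_n\le224\de^2+\frac{3\norm\eta^2}{\rho_{m_l'-1}} .$$
For $l<P$ we have $\rho_{m_l'-1}\ge t_{l+1}^2\ge0.64^{-(P-l-1)}\rho_{J-1}$, and also $\rho_{m_P'-1}\ge\rho_{J-1}$. Thus $\sum_l1/\rho_{m_l'-1}\le4/\rho_{J-1}$, and the first claim holds with $C_1=224\cdot68$.

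By Lemma \ref{l:key}, an interval of $j$ iterations multiplies the norm of the residual by at most $\de^{j-2}$ (for $j=1$ this is trivial). The intervals contain at least $J-J_0$ iterations in total. With \eqref{e:P} this proves the second claim.
\end{proof}

\begin{lem}\label{l:slow}
If the run is $\al$-weak, it has at most $20k$ slow iterations, and together they add at most $20k/\al^2$ indices. Consequently
\begin{equation}\label{e:rate}
\norm{r^n}\le\de^{\,n-156k}\norm y\qquad(0\le n\le J).
\end{equation}
\end{lem}

\begin{proof}
By Lemma \ref{l:basic}(c), a slow iteration satisfies $\rho_{n-1}\le4\Psi(M_n)$. Fix $t>0$ and apply this to the first slow iteration with $M_n\le t$, if there is one. Since $\Psi$ is nondecreasing,
$$\sum_{n\text{ slow},\,M_n\le t}(\rho_{n-1}-\rho_n)\le4\Psi(t).$$
Multiply by $2t^{-3}$ and integrate over $t>0$. Since $\int_{\xi/2}^\infty(2t\xi-\xi^2)\,2t^{-3}dt=4$ for every $\xi>0$, Lemma \ref{l:basic}(a) gives
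$$\sum_{n\text{ slow}}\frac{\norm{d^n}^2}{M_n^2}\le\frac65\sum_{n\text{ slow}}\frac{\rho_{n-1}-\rho_n}{M_n^2}\le\frac65\cdot16k\le20k .$$
Each term on the left is at least $\max\{1,\al^2|B_n|\}$, which proves both counts. Now \eqref{e:rate} follows from Lemma \ref{l:fast}, applied to the first $n$ iterations, and $L\le k$.
\end{proof}

Define
$$n^*=156k+1+\Big\lceil\frac{\ln R}{\ln(1/\de)}\Big\rceil .$$

\begin{lem}\label{l:after}
Let the run be $\al$-weak and let $J>n^*$. Then $\Gs\subset\G^{n^*}$ and
$$|T_{J-1}|\le\exp(300\de^2/\al^2)\,|T_{n^*}| .$$
If $\eta=0$, the same bound holds for $|T_J|$.
\end{lem}

\begin{proof}
Since $\norm\eta<\norm y/4$, we have $\norm y\le1.5\norm x$. By Lemma \ref{l:basic}(b) and \eqref{e:rate},
$$\norm{x-x^{n^*}}\le2.1\,\de\norm x/R<\min_{i\in\Gs}|x_i| .$$
Hence $\Gs\subset\G^{n^*}$ and $Q_{n^*}\le\norm\eta$.

If $J-1>n^*$, then $\de\norm{r^{J-2}}>Q_{n^*}$, for otherwise Lemma \ref{l:basic}(a) would give $\norm{r^{J-1}}\le\sqrt2\norm\eta$. So Lemma \ref{l:key} applies with $n_0=n^*$ and $n_1=J-1$. If $\eta=0$, it applies with $n_1=J$. In either case $\sum_{n^*<n\le n_1}f_n\le220\de^2$, and Lemma \ref{l:basic}(d) finishes the proof.
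\end{proof}

\subsection{Support identification with GP and SWGP}

\begin{thm}\label{t:main}
There is an absolute constant $C_0$ with the following property. Let $\de_s\le\de$ with $0<\de\le1/5$, and consider either
\begin{enumerate}
\item[(i)] SWGP, or any other $\al$-weak run, with
$$s\ge\frac{60k}{\al^2}\exp\Big(\frac{C_0\de^2L}{\al^2}\Big),\qquad\text{or}$$
\item[(ii)] GP, with $s\ge2+\exp(300\de^2)(k+n^*)$.
\end{enumerate}
Then $|\G^n\cup\Gs|<s$ at every iteration. If more than $n^*$ iterations are performed, then $\Gs\subset\G^{n^*}$. If $\ep=0$ and the algorithm stops, it stops at $x$.
\end{thm}

\begin{proof}
Suppose that $J$ is the first iteration with $|T_J|\ge s$. Remove false indices from the last selection until $|T_J|=s$. At least one index of $F_J$ remains, so we can do this while keeping an index with $|g_i^J|=M_J$. The algorithm did not stop earlier, so $\norm{r^{J-1}}>4\norm\eta/\al$. The modified run is thus regular and $\al$-weak.

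In case (i), use Lemma \ref{l:slow} for the slow iterations, and Lemmas \ref{l:basic}(d) and \ref{l:fast} for the fast ones. With $C_0=4C_1/3$,
$$|T_J|\le\Big(k+\frac{20k}{\al^2}\Big)\exp\Big(\frac4{3\al^2}\sum_{n\text{ fast}}f_n\Big)
\le\frac{21k}{\al^2}\exp\Big(\frac{C_0\de^2L}{\al^2}+1\Big)<s .$$
In case (ii) we have $|T_n|\le k+n$, so $J>n^*$. By Lemma \ref{l:after},
$$|T_J|\le1+|T_{J-1}|\le1+\exp(300\de^2)(k+n^*)<s .$$
Both cases contradict $|T_J|=s$.

Every finite initial segment of the run is therefore regular, and Lemma \ref{l:after} gives the second claim. If $\ep=0$ and $r^n=0$, then $x^n=x$ by RIP.
\end{proof}

The conditions stated in the Introduction follow by taking $\de=1/5$ in (ii) and $\de=\al/(5\sqrt L)$ in (i).

False indices cannot be excluded in this range of $\de$. The next statement gives the exact threshold for excluding them. For OMP it is the theorem of Mo \cite{Mo}. Written in terms of $\de_{k+1}$ alone, \eqref{e:HV} gives $\de_{k+1}<\al/(\sqrt k+\al)$.

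\begin{prop}\label{p:sharp}
Let $\ep=0$. If $\de_{k+1}<\al/\sqrt{k+\al^2}$, then SWGP, SWMP and SWOMP select no false index while the residual is nonzero. If equality holds, a false index can be selected at the first iteration.
\end{prop}

\begin{proof}
Let $\de=\de_{k+1}$. Until a false index is selected, each algorithm has a residual $\Phi e$ with $\operatorname{supp}e\subset\Gs$. Let $e\ne0$, $g=\Phi^*\Phi e$ and $j\notin\Gs$. RIP gives $\norm{g_{\Gs}-e}^2+g_j^2\le\de^2\norm e^2$. Maximizing over the value of $\norm e$, we get
$$g_j^2\le\de^2\norm e^2-(\norm{g_{\Gs}}-\norm e)^2\le\frac{\de^2\norm{g_{\Gs}}^2}{1-\de^2}\le\frac{k\de^2\norm g_\infty^2}{1-\de^2}<\al^2\norm g_\infty^2 .$$
So $j$ is not selected.

For the second claim let $\de=\al/\sqrt{k+\al^2}$, $x=k^{-1/2}(1,\dots,1,0)\in\R^{k+1}$ and $u=(0,\dots,0,1)$. Let $U$ be the reflection that takes $x$ to $-\de x+\sqrt{1-\de^2}\,u$, and put $\Phi=(I+\de U)^{1/2}$. Then $\de_{k+1}=\de$ and $g^1=(1-\de^2)x+\de\sqrt{1-\de^2}\,u$. Hence $k+1\in\mathcal I_1(\al)$.
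\end{proof}

\begin{rem}
For SWOMP we have $g^n_{\G^{n-1}}=0$, and the residual decreases at least as much as in a gradient step. The count in Lemma \ref{l:slow} then applies to all iterations. So, without noise, SWOMP recovers every $k$-sparse signal if $\de_s\le1/5$ for some $s>21k/\al^2$. This is a stagewise form of the results in \cite{Zh,Fo,CDD2}, and it does not need Lemma \ref{l:key}.
\end{rem}

\section{The Relaxed Selection Rule}\label{S:rel}

The Relaxed Weak Gradient Pursuit (RWGP) of \cite{HV} is the gradient run with
$$\G^n=\G^{n-1}\cup\{i:|g_i^n|\ge\tilde\al\norm{r^{n-1}}\} .$$
Rules of this type go back to \cite{DTDS,CDD1}, where the update is orthogonal. If no index passes the threshold, we still take the gradient step on $\G^{n-1}$. We stop if $r^n=0$.

\begin{thm}\label{t:rel}
Let $\ep=0$ and $0<\tilde\al\le1/(2\sqrt k)$. Suppose that \eqref{e:hyp} holds with $s>k+C_1\de^2L/\tilde\al^2$. Then RWGP selects at most $C_1\de^2L/\tilde\al^2$ false indices in its whole run, and all its iterations are fast.
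\end{thm}

\begin{proof}
Consider a regular initial segment of $J$ iterations. An index of $\Gs\setminus\G^n$ is below the threshold, so Lemma \ref{l:basic}(c) gives
$$\tfrac34\rho_{n-1}\le\norm{d^n}^2+k\tilde\al^2\rho_{n-1}.$$
Hence each iteration is fast. Also $|F_n|\le f_n/\tilde\al^2$, and Lemma \ref{l:fast} yields
$$|T_J|\le k+C_1\de^2L/\tilde\al^2<s .$$
This argument remains valid if some false indices are removed from the last selection. As in Theorem \ref{t:main}, it follows that $|T_n|$ never reaches $s$. So every finite initial segment is regular.
\end{proof}

\begin{rem}
The convergence result for RWGP in \cite[Corollary 4.3]{HV} needs $\sqrt k\,\de_{k+1}<1-\de_k$. With $\tilde\al=1/(2\sqrt k)$, Theorem \ref{t:rel} applies as soon as $\de_{2k}\le c/\sqrt L$, for an absolute $c>0$. The number of false indices is then $O(\de_{2k}^2Lk)$.
\end{rem}

\section{Convergence and Stability}\label{S:conv}

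\begin{thm}\label{t:conv}
Under the hypotheses of Theorem \ref{t:main}, every iterate satisfies
$$\norm{x-x^n}\le1.2\big(\de^{\,n-156k}\norm y+\ep\big).$$
If $\ep=0$, the algorithm converges to $x$ or stops at $x$. If $\ep>0$, it stops, and its output satisfies $\norm{x-x^n}\le6\ep/\al$.

Under the hypotheses of Theorem \ref{t:rel}, RWGP satisfies
$$\norm{x-x^n}\le1.2\,\de^{\,n-136L}\norm y .$$
\end{thm}

\begin{proof}
All finite initial segments are regular, and RIP gives $\norm{x-x^n}\le1.2(\norm{r^n}+\ep)$. For weak runs use \eqref{e:rate} and the stopping rule. For RWGP use Lemma \ref{l:fast} with $J_0=0$.
\end{proof}

\begin{rem}
In \cite[Section 4]{HV} false indices are excluded, and the residual is shown to shrink by the factor $\big(1-\frac{1-\de_k}{k(1+\de_k)}\big)^{1/2}$ per iteration. This improves to $\big(\frac{2\de_k}{1+\de_k}\big)^{1/2}$ once $\G^n=\Gs$. Theorem \ref{t:conv} gives the factor $\de$ after a delay of $O(k)$ iterations, whether or not the support has been found. Relative accuracy $\tau$ thus costs $O(k+\ln(1/\tau))$ iterations.
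\end{rem}

\section{Consequences for Random Matrices}\label{S:rand}

In this section $\ep=0$, $0<\beta<1/2$, and $C$ denotes absolute constants. The entries of $\Phi$ are independent, and are either centered Gaussian with variance $1/m$ or uniform on $\{\pm1/\sqrt m\}$. We say that an algorithm \emph{recovers} $x$ if it converges to $x$ or stops at $x$. We use two standard facts (see \cite{BDDW} and \cite[Chapters 7 and 9]{FR}):
\begin{enumerate}
\item[(R1)] If $s\le N$, $0<\de<1$ and $m\ge C\de^{-2}\big(s\ln(eN/s)+\ln(2/\beta)\big)$, then $\de_s\le\de$ with probability at least $1-\beta$.
\item[(R2)] A column $\phi_j$ and a fixed unit vector $u$ satisfy $\mathbb P\{|\ip{\phi_j}u|\ge t\}\le2\exp(-mt^2/2)$ for $t>0$.
\end{enumerate}
Theorem \ref{t:conv} and (R1), with $\de=1/5$ and $\de=\al/(5\sqrt\Lambda)$ respectively, give the following uniform guarantees.

\begin{cor}
Let $m_0=k\ln(eN/k)+\ln(2/\beta)$ and $\Lambda\ge1$. Each of the following holds with probability at least $1-\beta$.
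\begin{enumerate}
\item[(a)] If $m\ge Cm_0$, then GP recovers all $k$-sparse signals with $R\le e^k$.
\item[(b)] If $m\ge C\al^{-4}\Lambda m_0$, then SWGP recovers all $k$-sparse signals with $L\le\Lambda$.
\end{enumerate}
\end{cor}

For a fixed signal, \cite[Theorem 5.6]{HV} controls the first $l$ iterations with $m$ of order $\al^{-2}k\ln(lN)$. That bound grows with $l$, so it does not give convergence of SWGP. The next theorem covers the infinite run.

\begin{thm}
Fix a $k$-sparse $x$ and let $m\ge C\al^{-2}k\ln\big(N\ln(eR)/\beta\big)$. With probability at least $1-\beta$, SWGP recovers $x$ and selects fewer than $2k$ indices in total.
\end{thm}

\begin{proof}
Take $\de=\al/25$ and $s=2k$. By (R1), $\de_s\le\de$ with probability at least $1-\beta/2$. Following Tropp and Gilbert \cite{TG}, consider the auxiliary run of SWGP that uses only the columns in $\Gs$. Its residuals $r^n$ are independent of the other columns. By (R2),
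$$|\ip{\phi_j}{r^{n-1}}|<\al\sqrt{3/(4k)}\,\norm{r^{n-1}}$$
for all $j\notin\Gs$ and all its iterations $n\le n^*$, except with probability $2Nn^*\exp(-3\al^2m/(8k))$. This is at most $\beta/2$, because $n^*\le158k+\ln R$.

Suppose that both events hold. Lemma \ref{l:basic}(c) gives $M_n\ge\sqrt{3/(4k)}\,\norm{r^{n-1}}$ in the auxiliary run. By induction, the actual run agrees with it up to iteration $n^*$. If it stops by then, it stops at $x$. Otherwise $|T_{n^*}|=k$. If $|T_n|$ reached $2k$ later, we would truncate the run as in Theorem \ref{t:main}. Lemma \ref{l:after} would then give $2k\le k\exp(300/625)$, which is false. So all finite initial segments are regular, and \eqref{e:rate} and RIP give recovery.
\end{proof}

\section{An Example}\label{S:ex}

\begin{thm}\label{t:ex}
Let $0<\al\le1$ and $\ep=0$.
\begin{enumerate}
\item[(a)] For every integer $D\ge1$ there are arbitrarily large $k$, a matrix with $\de:=\de_N\le1/5$, and a $k$-sparse signal with
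$$L\ge\tfrac34k,\qquad\de^2L\le24(D+1),\qquad\frac{\ln R}{\ln(1/\de)}\le Dk,$$
for which every $\al$-weak run selects $Dk/6$ false indices.
\item[(b)] For every integer $K\ge1$ and every $\de_0>0$ there are $k$, a matrix with $\de_{Kk}\le\de_0$, and a $k$-sparse signal that no $\al$-weak run recovers.
\end{enumerate}
\end{thm}

\begin{proof}
Let $p$ be a large power of $2$, $\ga=2/\sqrt p$ and $\theta=\sqrt\ga$. The constants in $O(\cdot)$ and $\asymp$ depend only on $D$ and $\al$. For vectors, $O(\cdot)$ refers to the Euclidean norm. We write $\one_A$ for the indicator vector of $A$, and $\one_i$ when $A=\{i\}$.

The index set is the disjoint union of a set $Z$ with $|Z|=p$ and, for $c=1,\dots,p$, sets $Y_c$, $\{t_c\}$, $W_c$ with $|Y_c|=4$ and $|W_c|=D$. Put $Y=\bigcup Y_c$, $W=\bigcup W_c$ and $A_c=\{t_c\}\cup W_c$. Let $h_1,\dots,h_p$ be the orthonormal Hadamard basis of $\R^Z$, whose entries are $\pm\ga/2$. Define
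$$E=\ga\sum_{c=1}^p\big(h_c\one_{A_c}^*+\one_{A_c}h_c^*\big),\qquad\Phi=(I+E)^{1/2}.$$
Then $\de_N=\norm E=\ga\sqrt{D+1}$, and the rows and columns of $E$ indexed by $Y$ vanish.

The signal $x$ is supported on the $k=6p$ indices outside $W$, listed in the order $Z,Y_1,t_1,Y_2,t_2,\dots,Y_p,t_p$. Its first entry is $1$. Each later entry is $\theta$ times the preceding one, except that the entry after $t_c$ is $\theta\ga^{2D}x_{t_c}$. The intervals $[x_i,2x_i)$, $i\in\Gs$, are disjoint, and each contributes at least $3/4$ to $L$. Also $L\le6p$ and $R\le2\ga^{-(2D+3)p}$. This gives the three inequalities in (a) for large $p$.

To treat (a) and (b) together, let
$$z=\one_W/\sqrt{Dp},\qquad y=\Phi(x+\kappa z),\qquad0\le\kappa\le\ga^{2D+3}x_{t_p}.$$
We show that every $\al$-weak run on $y$ selects all the indices. Before a given iteration let $e=x+\kappa z-x^{n-1}$, so that $g=(I+E)e$. Let $P$ be the coordinate projection onto $\G^n$ and $d=Pg$. The next error $e'$ agrees with $e$ outside $\G^n$, and
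\begin{equation}\label{e:upd}
Pe'=(1-a)Pe-aPEe,\qquad1-a=\frac{\ip{Ed}d}{\ip{(I+E)d}d}=O(\ga).
\end{equation}

\emph{Step 1: true indices.} Say that the run is \emph{ready} for $i\in\Gs$ if two conditions hold. First, the selected set consists of the true indices before $i$ and the sets $W_c$ with $t_c$ before $i$. Second, $\norm{e-x_i\one_i}\le\al x_i/8$. The run starts ready for the first index.

In a ready state $\norm{g-x_i\one_i}\le\al x_i/7$, so exactly the index $i$ is selected. By \eqref{e:upd}, $Pe'=O(\ga x_i)$. If $i$ is not one of the $t_c$ and $i'$ is its successor, then $e'=x_{i'}(\one_{i'}+O(\theta))$. So the run is ready for $i'$.

\emph{Step 2: the index $t=t_c$.} Put $\xi=x_t$ and $h=h_c$. Let $\Pi$ project onto the indices outside $Y$ selected before $t$. During each of the four iterations that select $Y_c$, the vector $\Pi g$ is replaced by $(1-a)\Pi g-a\Pi E\Pi g$. It starts with norm $O(\theta^{-4}\xi)$. Hence, when the run is ready for $t$,
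$$\Pi g=O(\ga^4\theta^{-4}\xi)=O(\ga^2\xi).$$
The unselected coordinates of $e$ outside $Y\cup\{t\}$ have norm $O(\ga^{2D+2}\xi)$. They are absorbed in the error terms here and in Step 3. Since $E\one_t=\ga h$ and $\Pi Eh=0$,
$$\Pi g=(I+\Pi E)(\Pi e+\ga\xi h)+O(\ga^2\xi).$$
Therefore $\Pi e=-\ga\xi h+O(\ga^2\xi)$. At the iteration that selects $t$ we thus have $d=\xi\one_t+Pe_Y+O(\ga^2\xi)$, and so $1-a=O(\ga^3)$. Now \eqref{e:upd} gives
\begin{equation}\label{e:start}
Pe'=-\ga\xi\big(h-\ga\one_t+O(\ga^2)\big).
\end{equation}

\emph{Step 3: the set $W_c$.} We follow the next $2D$ iterations in pairs. The unselected coordinates in $Y$ are at most $\theta\ga^{2D}\xi$. They appear unchanged in $g$ and affect nothing else. In each of these iterations $\norm g_\infty$ will be at least a constant times $\ga^{2D}\xi$, so they are not selected, and we omit them from $e$ and $g$. We claim that before pair number $\nu\le D$,
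\begin{equation}\label{e:state}
e=\lambda\Big(h-\frac\ga j\one_A+O(\ga^2)\Big),\qquad|\lambda|\asymp\ga^{2\nu-1}\xi,
\end{equation}
where $A$ is the selected part of $A_c$ and $j=|A|$. For $\nu=1$ this is \eqref{e:start}.

Given \eqref{e:state}, we have
$$g=\lambda\Big(h-\frac\ga j\one_A+\ga\one_{A_c}+O(\ga^2)\Big).$$
Up to $O(\ga^2)$, the entries of $g/\lambda$ have modulus $\ga/2$ on $Z$, $\ga(1-1/j)$ on $A$, $\ga$ on $A_c\setminus A$, and $0$ elsewhere. So all new indices lie in $A_c\setminus A$, and there is at least one unless $A=A_c$. Let $A'$ be the enlarged set and $j'=|A'|$. By \eqref{e:upd}, $1-a=2\ga^2(j'-1)+O(\ga^3)$ and
$$e'=-\ga\lambda\big(\one_{A'}-\ga(2j'-1)h+O(\ga^2)\big).$$
At the second iteration of the pair,
$$g=-\ga\lambda\big(\one_{A'}-\ga(j'-1)h+O(\ga^2)\big),$$
so no index is added. Now $1-a=-2\ga^2(j'-1)+O(\ga^3)$, and the next error $e''$ satisfies
$$Pe''=\ga^2j'\lambda\Big(h-\frac\ga{j'}\one_{A'}+O(\ga^2)\Big).$$
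This proves the claim by induction.

After $D$ pairs all of $W_c$ is selected, and the selected part of the error is $O(\ga^{2D+1}\xi)$. If $c<p$, this is $O(\theta)$ times the next true entry, so the run is ready for that entry. The estimates for a given $c$ use only readiness at the start of $Y_c$. Hence the constants do not grow with $c$, and all indices are eventually selected. Taking $\kappa=0$ proves (a).

\emph{Step 4: proof of (b).} Fix $\kappa>0$ in the permitted range. For $\mu\in(1-\ga,1)$ put
$$\Phi'=[\,\Phi\ \ \mu\Phi z\,],\qquad x'=(x,\kappa/\mu).$$
Then $\Phi'x'=y$, and $x'$ has $k'=6p+1$ nonzero entries. We have $\Phi'(u,u_*)=\Phi(u+\mu u_*z)$, and $|\ip uz|\le\sqrt{7K/D}\,\norm u$ if $u$ is $Kk'$-sparse. So
$$\de_{Kk'}(\Phi')\le\sqrt{7K/D}+O(\ga),$$
which is at most $\de_0$ if we take $D$ large and then $p$ large.

The correlation of the residual with the new column is $\mu\ip zg$. In a ready state its modulus is at most $\al x_i/7$. In Step 3 it is $O(\ga)\norm g_\infty$, because $\ip zh=0$ and $\ip z{\one_A}=O(\ga)$ for $A\subset A_c$. So the new index is not selected before all the old ones.

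If it is never selected, then $x'$ is not recovered. Suppose it is first selected at iteration $n+1$. From then on every direction lies in the range of $\Phi'^*$, and so is orthogonal to the null vector $\omega=(\mu z,-1)$ of $\Phi'$. The inner product of the error with $\omega$ therefore keeps the value
$$\mu\ip{x-x^n}z-\kappa/\mu .$$
Here $x^n$ is an iterate of a gradient run for $(\Phi,y)$. It is determined by a finite sequence of index sets, so it lies in a countable set that does not depend on $\mu$. For each such vector the displayed value vanishes for at most one $\mu>0$. Choose $\mu$ outside this countable exceptional set. Then no $\al$-weak run recovers $x'$.
\end{proof}

\begin{rem}
By (a), the term $\ln R/\ln(1/\de)$ in Theorem \ref{t:main}(ii) is needed, up to a constant factor. Also, a bound $O(k)$ on the selected set, which holds for fixed $\al$ when $\de=O(1/\sqrt L)$, fails if $\de\sqrt L$ is allowed to tend to infinity, however slowly. By (b), Zhang's theorem for OMP has no analogue for GP or SWGP that covers all $k$-sparse signals. We do not know whether the exponential dependence on $\de^2L$ in Theorem \ref{t:main}(i) is necessary; the example gives linear growth.
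\end{rem}

\end{document}
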